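# Learning from Truncated Samples by Pairwise Comparison: A Short Proof of the Lee–Wibisono–Zampetakis Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is truncated when it is recorded only if it falls in a survival set. Lee, Wibisono and Zampetakis showed that the $k$ parameters of an exponential family can be estimated to error $\epsilon$ from $\tilde O(k/\epsilon^2)$ truncated samples and membership queries, in expected polynomial time. They require a survival set of constant mass, a log-concave density, polynomial sufficient statistics of constant degree, and Fisher information bounded above and below on a convex parameter set. One must also be able to fit and sample the non-truncated family.

We give a short proof of their theorem under these hypotheses. Each data point is compared with one draw from a fixed reference distribution, which turns the problem into logistic regression. Exchanging the two points gives an identity from which convergence follows. The proof needs no truncated Hessian, exponential tail bound or rejection sampling. It also removes the logarithmic factors, and for fixed degree its bounds are polynomial in the inverse survival probability.

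## 1 Introduction

Instruments have detection limits and surveys have eligibility rules, so data often come from only part of a population. Inferring the whole population from that part is the problem of truncated statistics, studied since Galton and Pearson. Daskalakis, Gouleakis, Tzamos and Zampetakis [3] solved it efficiently for high-dimensional Gaussians, given a membership oracle for a survival set $S$ of constant mass. Lee, Wibisono and Zampetakis [9] extended the solution to a class of log-concave exponential families.

Both works run projected stochastic gradient descent (SGD) on the truncated negative log-likelihood. Each gradient requires a sample from the *current* model conditioned on $S$. The analysis therefore has to control the mass of $S$, and the conditioned covariance, at every parameter the algorithm might visit. We show that a different loss makes these estimates unnecessary.

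### 1.1 Our Results

We reprove the main theorem of [9] with a different algorithm.

**Theorem (informal; see Theorem 3.1).** *Consider a log-concave exponential family with $k$ polynomial sufficient statistics of constant degree, whose Fisher information lies between two positive constants on a convex parameter set. Suppose the non-truncated family can be fitted and sampled efficiently, and $S$ has constant mass. Then $O(\lceil k/\epsilon^2\rceil)$ truncated samples and membership queries, and polynomial time, suffice to find the parameter within distance $\epsilon$ with probability 99%.*

The algorithm first fits a parameter $\theta_0$ while ignoring the truncation. It then learns to tell a data point $x$ from a reference point $y\sim p_{\theta_0}$. The proof has three steps.

- Exchanging $x$ and $y$ writes the expected progress of a gradient step as the mean of a nonnegative quantity.
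- That quantity is large with probability at least $1/8$. This follows from Markov's inequality and one use of the Carbery–Wright inequality, at the true distribution only.
- Second moments suffice to analyze both the initial fit and the gradient steps.

The Carbery–Wright inequality, also used in [3, 9], is the only non-elementary result we cite. The following parts of [9] are no longer needed:

- the lower and upper bounds on the truncated Hessian (its Lemmas 3.2 and 3.3);
- the transfer of survival mass between parameters (its Lemma 3.4);
- sub-exponential concentration, and the margin from the boundary of the parameter set that it requires (its Appendices C.2 and C.4);
- rejection sampling, and the analysis of biased gradients for approximate samplers (its Appendix D.2).

### 1.2 Related Work

**Truncated statistics.** Besides [9], the closest work is by Karatapanis, Kontonis and Tzamos [6]. They obtained time and query bounds polynomial in the inverse survival probability and relaxed several assumptions of [9]. The polynomial dependence is thus their result, and we recover it only under the assumptions stated below. We also attribute to them the idea that a good non-truncated likelihood guarantees polynomial overlap with the data. We need this overlap at just one parameter.

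Initializing at the non-truncated fit comes from [3, 9]. Zampetakis and Zhou [13] apply the truncated likelihood to private estimation. Lee, Mehrotra and Zampetakis [8] and Vári-Kakas and Wiedmer [12] treat unknown survival sets, under structural restrictions on the set. The first of these papers spells out the assumptions left implicit in [9]. It also uses draws from a fixed initial fit, in order to learn $S$.

**Estimation by comparison.** The loss we use is known. It is a pairwise pseudolikelihood in the sense of Liang and Qin [10], whose conditioning argument goes back to Kalbfleisch [5]. It is also a form of noise-contrastive estimation [4], namely the conditional version of Ceylan and Gutmann [2] with noise independent of the data. Ryu, Shah and Wornell [11] give finite-sample guarantees for such estimators when the sufficient statistics are bounded. Our contribution is the short analysis of this loss under arbitrary measurable truncation, with possibly unbounded statistics.

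## 2 Preliminaries

**Notation.** Norms are Euclidean. We write $B(\theta,R)$ for a closed ball, $\Pi_K$ for projection onto a closed convex set $K$, and $\mathrm{KL}(q\|p)=\mathbb E_q\log(q/p)$.

**Exponential families.** We consider densities on $\mathbb R^m$ of the form
$$p_\theta(x)=h(x)\exp\big(\langle\theta,T(x)\rangle-A(\theta)\big),\qquad \theta\in\Theta\subseteq\mathbb R^k,$$
where $\Theta$ is a convex subset of the interior of the natural parameter space. There, $\nabla A(\theta)=\mathbb E_{p_\theta}T$ and $\nabla^2A(\theta)=\mathrm{Cov}_{p_\theta}[T]$.

**Truncation.** For a measurable set $S$ of positive mass, let $p_\theta^S=p_\theta\mathbf 1_S/p_\theta(S)$. We may assume $S\subseteq\{h>0\}$. A membership query at $y$ returns $\mathbf 1_S(y)$.

**Anti-concentration.** We use Theorem 8 of [1], with its moment exponent set to $2d$.

**Theorem 2.1 (Carbery–Wright).** *There is a universal constant $C\ge1$ such that the following holds. If $\rho$ is a log-concave probability measure on a Euclidean space, and $P$ is a real polynomial of degree at most $d$ with $\mathbb E_\rho P^2>0$, then*
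$$\rho\Big(|P|\le t\sqrt{\mathbb E_\rho P^2}\Big)\le Cd\,t^{1/d}\qquad\text{for all }t>0.$$

## 3 Pairwise Stochastic Gradient Descent Algorithm

**Problem setup.** We receive independent samples from $q:=p_{\theta^*}^S$, where $\theta^*\in\Theta$ is unknown and $p_{\theta^*}(S)\ge\alpha>0$. We access $S$ by membership queries. The following assumptions are those of [9], and the bounds $\alpha,\lambda,L,d$ are known.

**Assumption A1 (Fisher information).** For some $0<\lambda\le L$ and all $\theta\in\Theta$, we have $\lambda I\preceq\mathrm{Cov}_{p_\theta}[T]\preceq LI$.

**Assumption A2 (Log-concavity).** The density $p_{\theta^*}$ is log-concave in $x$.

**Assumption A3 (Polynomial statistics).** Each coordinate of $T$ is a polynomial of degree at most $d$.

**Access to the family.** We count real arithmetic operations and use two routines for the *non-truncated* family.

- *Fitting.* Given an empirical mean $\bar T$ of the statistics, return in polynomial time a point $\theta_0\in\Theta$ that minimizes $A(\theta)-\langle\theta,\bar T\rangle$ over $\Theta$ up to additive error $1$.
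- *Sampling.* Given $\theta\in\Theta$ and $\zeta>0$, sample from a law within total variation distance $\zeta$ of $p_\theta$, in time $\mathrm{poly}(m,k,1/\zeta)$.

The algorithm of [9] uses exact versions of both. In particular, a moment-matching point $\theta_0\in\Theta$, with $\nabla A(\theta_0)=\bar T$, is an exact minimizer. The formulation in [8], which supplies a nearby starting point instead, is covered by the remark in Section 3.2.

**Main result.**

**Theorem 3.1 (Main).** *Assume A1–A3 and the access just described, and let $\kappa=L/\lambda$. For every $\epsilon>0$ there is an algorithm with the following guarantees, for every $\theta^*\in\Theta$ and every measurable $S$ with $p_{\theta^*}(S)\ge\alpha$.*

- *On every run, the numbers of truncated samples and of membership queries are each at most*
$$\left\lceil \kappa^4\Big(\frac{2d}{\alpha}\Big)^{cd}\frac{k}{\lambda\epsilon^2}\right\rceil,$$
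*where $c$ is a universal constant.*
- *For constant $\alpha,\lambda,L,d$, the running time is $\mathrm{poly}(m,k,1/\epsilon)$.*
- *The output satisfies $\|\hat\theta-\theta^*\|<\epsilon$ with probability at least $99\%$.*

Section 3.1 introduces the loss and shows that its gradient steps lead toward $\theta^*$. Section 3.2 finds the reference distribution, and Section 3.3 analyzes the algorithm. The lemmas are proved in Appendices A–C.

### 3.1 One-Point Strong Convexity of the Pairwise Loss

Fix $\theta_0\in\Theta$. Write $p_0=p_{\theta_0}$, and let $r=q/p_0$ on $S$. For $x,y\in S$ and $z=T(x)-T(y)$, all normalizing constants cancel in the ratio
$$\frac{r(x)}{r(y)}=e^{\langle\theta^*-\theta_0,z\rangle}.\tag{1}$$
If one of the two points was drawn from $q$ and the other from $p_0$, in random order, then (1) gives the odds that $x$ is the data point. This suggests the logistic loss $\mathbf 1_S(y)\log(1+e^{-\langle\theta-\theta_0,z\rangle})$ for independent $x\sim q$ and $y\sim p_0$. Its gradient is
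$$g(\theta;x,y)=-\frac{\mathbf 1_S(y)\,z}{1+e^{\langle\theta-\theta_0,z\rangle}}.$$
This is defined for every $\theta\in\mathbb R^k$ and costs one membership query. Let $\bar g(\theta)$ be its expectation.

**Lemma 3.2 (Exchange identity).** *For $\theta\in\mathbb R^k$, put $\tau=\langle\theta-\theta^*,T(x)-T(y)\rangle$. Then*
$$\langle\bar g(\theta),\theta-\theta^*\rangle=\frac12\,\mathbb E_{(x,y)\sim q\otimes q}\left[\frac{\tau\,(e^\tau-1)}{r(x)e^\tau+r(y)}\right].$$

The integrand is nonnegative, and the measure does not depend on $\theta$. For a lower bound, it is enough to find an event on which $r$ is not large and $|\tau|$ is not small.

For $R>0$, call $\theta_0\in\Theta$ an **$(R,D)$-start** if
$$\|\theta_0-\theta^*\|\le R\qquad\text{and}\qquad \mathrm{KL}(q\|p_0)\le D.$$

**Lemma 3.3 (One-point strong convexity).** *Assume A1–A3, let $\theta_0$ be an $(R,D)$-start, and set*
$$\gamma=\sqrt\lambda\Big(\frac{\alpha^2}{8Cd}\Big)^d,\qquad \mu=\frac{\gamma\tanh(\gamma R)}{32R\,e^{2D+2}}.$$
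*Then $\langle\bar g(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$ for every $\theta\in B(\theta_0,R)$.*

### 3.2 Initialization with the Non-Truncated Fit

**Lemma 3.4 (Initialization).** *Assume A1 and set*
$$R=\frac4\lambda\sqrt{\frac L\alpha},\qquad D=\log\frac1\alpha+2,\qquad n=\left\lceil\frac{300\,kLR^2}{\alpha}\right\rceil.$$
*Let $\bar T$ be the mean of $T$ over $n$ truncated samples. With probability at least $1-1/300$, the fitting routine applied to $\bar T$ returns an $(R,D)$-start.*

**Remark.** Any point of $\Theta$ within a known distance $R$ of $\theta^*$ is an $(R,D)$-start with $D=\log(1/\alpha)+R\sqrt{L/\alpha}+LR^2/2$; see Appendix B.2. For constant $\alpha,\lambda,L,d,R$, such a point can replace the fitting routine, and only the constant factor in Theorem 3.1 changes.

### 3.3 Analysis of the Algorithm

> **Algorithm 1: Pairwise SGD**
>
> 1. Fit $\theta_0$ to $n$ truncated samples, and let $K=B(\theta_0,R)$.
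> 2. For $t=1,\dots,N$, take a fresh truncated sample $x_t$, draw $y_t\sim p_{\theta_0}$, and set
> $$\theta_t=\Pi_K\Big(\theta_{t-1}-\frac{g(\theta_{t-1};x_t,y_t)}{\mu(t+1)}\Big).$$
> 3. Return $\hat\theta=\theta_N$.

The iterates need not lie in $\Theta$, since only $p_{\theta_0}$ is ever sampled. If $\Theta$ is closed and an estimate inside it is wanted, a final projection onto $\Theta$ does not increase the error.

**Lemma 3.5 (Convergence).** *Assume A1–A3 and exact sampling. Conditioned on any $(R,D)$-start $\theta_0$,*
$$\mathbb E\|\theta_N-\theta^*\|^2\le\frac{G^2}{\mu^2(N+1)},\qquad\text{where } G^2=\frac{4kL}{\alpha}+2L^2R^2.$$

**Proof of Theorem 3.1.** Take $R,D,n$ from Lemma 3.4, and let $N=\lceil300G^2/(\mu^2\epsilon^2)\rceil$. Run the sampler with $\zeta=1/(300N)$, and couple its $N$ outputs with exact independent draws from $p_0$. Each of the following events has probability at most $1/300$:

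- $\theta_0$ is not an $(R,D)$-start, by Lemma 3.4.
- Some coupled pair of draws differs, by a union bound.
- $\theta_0$ is an $(R,D)$-start but the exact run has error at least $\epsilon$, by Lemma 3.5 and Markov's inequality.

Hence the success probability is at least $99\%$. The algorithm uses $n+N$ samples, $N$ queries, one fit and $N$ sampler calls. For constant $\alpha,\lambda,L,d$, we have $n=O(k)$ and $N=O(\lceil k/\epsilon^2\rceil)$, and each step takes polynomial time. Appendix C.2 substitutes the constants to obtain the stated bound. It also treats the coarse range $\epsilon\ge R$, where step 1 alone suffices with a sample size of order $\lceil k/\epsilon^2\rceil$. ∎

## 4 Discussion

The survival set enters the analysis in two ways: it cancels in (1), and it gives the pointwise bound $q\le p_{\theta^*}/\alpha$. Assumptions A2 and A3 are used only in inequality (3) below, so any other anti-concentration estimate giving (3) could replace them. As in [9], A1 and access to the non-truncated family remain hypotheses. For Gaussians and product exponential distributions, preprocessing that constructs a suitable $\Theta$ is given in [8].

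## A Proofs Regarding the Pairwise Loss

### A.1 Proof of Lemma 3.2

The expectation defining $\bar g$ converges absolutely, because $\|g\|\le\|T(x)\|+\|T(y)\|$. On $S$ we have $p_0(y)=q(y)/r(y)$, and (1) gives $e^{\langle\theta-\theta_0,z\rangle}=e^\tau r(x)/r(y)$. Therefore
$$\langle\bar g(\theta),\theta-\theta^*\rangle=\mathbb E_{q\otimes q}\left[\frac{-\tau}{r(x)e^\tau+r(y)}\right].$$
Exchanging $x$ and $y$ preserves $q\otimes q$ and changes the sign of $\tau$. So the same quantity equals
$$\mathbb E_{q\otimes q}\left[\frac{\tau}{r(y)e^{-\tau}+r(x)}\right]=\mathbb E_{q\otimes q}\left[\frac{\tau e^\tau}{r(x)e^\tau+r(y)}\right].$$
Averaging the two expressions proves the identity. ∎

### A.2 Proof of Lemma 3.3

Let $\Delta=\|\theta-\theta^*\|$, so that $\Delta\le2R$. We may assume $\Delta>0$. Put $M=e^{2D+2}$.

*The ratio $r$ is often at most $M$.* Since $\log(1+r)\le\log r+1/r$,
$$\mathbb E_q\log(1+r)\le\mathrm{KL}(q\|p_0)+p_0(S)\le D+1.$$
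Markov's inequality gives $q(r>M)\le1/2$. Thus
$$(q\otimes q)\big(r(x)\le M,\ r(y)\le M\big)\ge\frac14.\tag{2}$$

*The difference $\tau$ is rarely small.* The measure $p_{\theta^*}\otimes p_{\theta^*}$ is log-concave, and $\tau$ is a polynomial of degree at most $d$ in $(x,y)$. Under this measure,
$$\mathbb E\,\tau^2=2(\theta-\theta^*)^\top\mathrm{Cov}_{p_{\theta^*}}[T]\,(\theta-\theta^*)\ge\lambda\Delta^2.$$
Since $q\le p_{\theta^*}/\alpha$, Theorem 2.1 gives
$$(q\otimes q)\big(|\tau|\le\gamma\Delta\big)\le\frac{Cd}{\alpha^2}\Big(\frac\gamma{\sqrt\lambda}\Big)^{1/d}=\frac18.\tag{3}$$

By (2) and (3), with probability at least $1/8$ we have both $r(x),r(y)\le M$ and $|\tau|>\gamma\Delta$. On this event, the integrand of Lemma 3.2 is at least
$$\frac{\tau(e^\tau-1)}{M(e^\tau+1)}=\frac{|\tau|\tanh(|\tau|/2)}M\ge\frac{\gamma\Delta\tanh(\gamma\Delta/2)}M\ge\frac{\gamma\tanh(\gamma R)}{2RM}\,\Delta^2=16\mu\Delta^2.$$
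The last inequality uses $\Delta\le2R$ and the concavity of $\tanh$ on $[0,\infty)$. Off the event the integrand is nonnegative. Hence $\langle\bar g(\theta),\theta-\theta^*\rangle\ge\frac12\cdot\frac18\cdot16\mu\Delta^2=\mu\Delta^2$. ∎

## B Proofs Regarding the Initialization

### B.1 Truncated Moments

Write $\nu^*=\mathbb E_{p_{\theta^*}}T$, $\nu_S=\mathbb E_qT$ and $s=\sqrt{L/\alpha}$. By A1 and $q\le p_{\theta^*}/\alpha$, every unit vector $u$ satisfies $\mathbb E_q\langle u,T-\nu^*\rangle^2\le s^2$. Jensen's inequality and summation over an orthonormal basis give, respectively,
$$\|\nu_S-\nu^*\|\le s,\qquad \mathbb E_q\|T-\nu^*\|^2\le ks^2.\tag{4}$$
In particular, $\operatorname{tr}\mathrm{Cov}_q[T]\le ks^2$. For the mean $\bar T$ of $n$ samples, the error $\xi=\|\bar T-\nu_S\|$ therefore satisfies
$$\Pr(\xi\ge t)\le\frac{ks^2}{nt^2}\qquad\text{for all }t>0.\tag{5}$$

### B.2 Proof of Lemma 3.4

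Put $w=\theta^*-\theta_0$. Since $\theta^*\in\Theta$, the fitting guarantee gives
$$A(\theta_0)-A(\theta^*)+\langle w,\bar T\rangle\le1.\tag{6}$$

*Distance.* By A1 and the convexity of $\Theta$,
$$A(\theta_0)-A(\theta^*)+\langle w,\nu^*\rangle\ge\frac\lambda2\|w\|^2.$$
Together with (4) and (6), this gives $\frac\lambda2\|w\|^2\le1+(s+\xi)\|w\|$. Using $\sqrt\lambda\le s$ and $R=4s/\lambda$, we obtain
$$\|w\|\le\sqrt{\frac2\lambda}+\frac{2(s+\xi)}\lambda\le\frac78R+\frac{2\xi}\lambda.\tag{7}$$
By (5), we have $\xi\le1/R$ with probability at least $1-1/300$. Since $1/R=\lambda/(4s)\le s/4$, on this event $2\xi/\lambda\le R/8$, and so $\|w\|\le R$.

*Divergence.* Directly from the densities,
$$\mathrm{KL}(q\|p_0)=\log\frac1{p_{\theta^*}(S)}+A(\theta_0)-A(\theta^*)+\langle w,\nu_S\rangle.\tag{8}$$
By (6), this is at most $\log(1/\alpha)+1+\|w\|\xi$, which is at most $D$ on the same event. ∎

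For the remark in Section 3.2, note that (8) holds for any $\theta_0\in\Theta$. Insert the bound $A(\theta_0)-A(\theta^*)\le-\langle w,\nu^*\rangle+\frac L2\|w\|^2$ from A1, and apply (4).

## C Proofs for the Algorithm Analysis

### C.1 Proof of Lemma 3.5

By A1, $\mathbb E_{p_0}\|T-\nu^*\|^2\le kL+\|\nabla A(\theta_0)-\nabla A(\theta^*)\|^2\le kL+L^2R^2$. With (4), this gives, for every $\theta$,
$$\mathbb E\|g(\theta;x,y)\|^2\le2\,\mathbb E_q\|T-\nu^*\|^2+2\,\mathbb E_{p_0}\|T-\nu^*\|^2\le G^2.$$

The rest is the standard weighted telescoping argument (compare [7]). Let $a_t=\mathbb E\|\theta_t-\theta^*\|^2$. Since $\theta^*\in K$, projection onto $K$ does not increase the distance to $\theta^*$. Expanding the square and applying Lemma 3.3 conditionally on $\theta_{t-1}$ gives
$$a_t\le\Big(1-\frac2{t+1}\Big)a_{t-1}+\frac{G^2}{\mu^2(t+1)^2}.$$
Hence $t(t+1)a_t\le(t-1)t\,a_{t-1}+G^2/\mu^2$. Summing over $t=1,\dots,N$ yields $N(N+1)a_N\le NG^2/\mu^2$. ∎

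### C.2 The Explicit Sample Bound

**The case $\epsilon<R$.** Put $\delta=(\alpha^2/(8Cd))^d\le1$, so that $\gamma=\sqrt\lambda\,\delta$. We have $R^2=16\kappa/(\alpha\lambda)$ and $e^{2D+2}=e^6/\alpha^2$. Using $\coth u\le1+1/u$,
$$\frac1\mu\le\frac{32e^6}{\alpha^2}\Big(\frac R\gamma+\frac1{\gamma^2}\Big)\le\frac{160e^6\sqrt\kappa}{\alpha^{5/2}\delta^2\lambda},\qquad G^2\le\frac{36k\lambda\kappa^3}\alpha.$$
Therefore, with a universal implied constant,
$$n+N\le2+\frac{4800\,k\kappa^2}{\alpha^2}+O\Big(\frac{\kappa^4}{\alpha^6\delta^4}\cdot\frac k{\lambda\epsilon^2}\Big).$$
Since $1<R^2/\epsilon^2=16\kappa/(\alpha\lambda\epsilon^2)$, the last term absorbs the first two. Finally, $\alpha^{-6}\delta^{-4}\le(2d/\alpha)^{O(d)}$, which gives the bound in Theorem 3.1.

**The case $\epsilon\ge R$.** Fit $\theta_0$ to $\lceil25600\,\kappa k/(\alpha\lambda\epsilon^2)\rceil$ samples and return it, making no queries. By (5), $\xi<\lambda\epsilon/16$ with probability at least $99\%$. Inequality (7) holds for any sample size, so on this event $\|\theta_0-\theta^*\|<\frac78R+\frac18\epsilon\le\epsilon$. ∎
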